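# A Short Proof for Approximating Semidefinite Programs in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Hazan showed that a randomized primal-dual algorithm approximates a semidefinite program while reading only a small part of its input. We give a short, elementary proof of their main theorem, for the same algorithm with the same parameters. One expectation bound replaces the multiplicative weights regret lemma, the estimate of the clipping bias, the martingale concentration lemmas and the tail bound on the second moments. For completeness we also prove the stated running time.

## 1 Introduction

A semidefinite program (SDP) with $m$ constraints on an $n\times n$ matrix is described by $mn^2$ numbers. Garber and Hazan [1] gave an algorithm, SublinearSDP, that runs in time $\tilde O(m/\epsilon^2+n^2/\epsilon^5)$. Their main theorem [1, Theorem 4.5] says that it returns an $\epsilon$-additive approximation with probability at least $1/2$.

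The algorithm keeps a weight for each constraint and updates it from a single sampled entry. The resulting estimates can be very large, so they are clipped, which makes them biased. The original proof bounds the regret with respect to the clipped estimates. Most of its work goes into transferring that bound to the true constraint values.

In this work we show that no transfer is needed. The weights are multiplied by factors $1-c+c^2$, and
$$(1-c+c^2)(1+c+c^2)\ge 1 .$$
Because of this, both a factor and its reciprocal are bounded by quadratics in the *unclipped* estimate, whose first two moments we control. We can therefore bound the exponential moment of the true regret directly and finish with Markov's inequality. The whole proof is in Section 4.

### 1.1 Related Work

The sampling scheme and the quadratic update come from Clarkson, Hazan and Woodruff [2], and the proof in [1] follows their analysis. On the dual side it needs a second-order regret lemma, a tail bound for the second-order term, and a concentration lemma. The last of these is written out in [3, Appendix A], where it takes a lemma on the clipping bias and three applications of Freedman's inequality. Lemma 4.2 below replaces all of this.

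Algorithms with a better dependence on $\epsilon$ appear in [3, 4]. For matrix games, Carmon, Jin, Sidford and Tian [5] combine a local-norm regret bound with an estimate of the clipping bias. The recent sparse SDP solver of Brandão, Dalzell, Gilyén and Vasconcelos [6] is also analyzed through second-order regret, clipping bias and martingale concentration.

Our argument draws on two older ideas. The first is to follow the expectation of a single potential whose first-order changes cancel. It was used for bounded payoffs by Grigoriadis and Khachiyan [7] and by Koufogiannakis and Young [8]. The second is to obtain exponential moments from a variance bound through two-sided quadratic estimates, as in Catoni's mean estimator [9]; see Neu [10] for a related argument about bandits. What we add is the observation that the clipped update already satisfies such estimates, together with a potential that exploits them. The primal half of the proof is the standard analysis of lazy gradient ascent [11, 12], with the projection error handled as in [1].

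## 2 Preliminaries

For $A,X\in\mathbb R^{n\times n}$ let $A\circ X=\sum_{j,l}A(j,l)X(j,l)$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. Logarithms are natural, and $\tilde O$ hides polylogarithmic factors. Running times count arithmetic operations on real numbers, and reading an input entry has unit cost.

The input consists of $A_1,\dots,A_m\in\mathbb R^{n\times n}$ with $\|A_i\|\le1$. Let
$$\mathcal K=\{X\succeq0:\operatorname{Tr}X\le1\},\qquad \sigma=\max_{X\in\mathcal K}\min_{i\in[m]}A_i\circ X. \tag{1}$$
An *$\epsilon$-additive approximation* to (1) is a matrix $X\in\mathcal K$ with $A_i\circ X\ge\sigma-\epsilon$ for all $i$.

Every $X\in\mathcal K$ has $\|X\|\le1$, so $|A_i\circ X|\le1$. We may thus assume $\epsilon\le2$, since otherwise every point of $\mathcal K$ qualifies. We also assume $m\ge2$, as the algorithm's parameters require; a single constraint can be listed twice.

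## 3 The Algorithm

Algorithm 1 is the algorithm of [1]. In each round the primal player adds a randomly chosen constraint matrix to a running sum, which is then projected approximately onto $\mathcal K$. The dual player estimates all the values $A_i\circ X_t$ from one sampled position and reweights the constraints.

We write $\operatorname{clip}(z,V)$ for the point of $[-V,V]$ nearest to $z$. The call $\operatorname{ApproxProject}(Y,\delta)$ returns any $X\in\mathcal K$ with
$$\|Y-X\|^2\le\min_{Z\in\mathcal K}\|Y-Z\|^2+\delta. \tag{2}$$

---
**Algorithm 1** SublinearSDP [1]

1. Set $T=\lceil 60^2\epsilon^{-2}\log m\rceil$, $\eta=\sqrt{(\log m)/T}$, $\gamma=1/\sqrt{2T}$, $Y_1=0$ and $w_1=(1,\dots,1)$.
2. For $t=1,\dots,T$, perform lines 3–7.
3. Set $p_t=w_t/\sum_i w_t(i)$ and $X_t=\operatorname{ApproxProject}(Y_t,\epsilon^2/4)$.
4. Draw $i_t$ from $p_t$ and set $Y_{t+1}=Y_t+\gamma A_{i_t}$.
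5. Independently, draw $(j_t,l_t)=(j,l)$ with probability $X_t(j,l)^2/\|X_t\|^2$.
6. For each $i$, set $\tilde v_t(i)=A_i(j_t,l_t)\|X_t\|^2/X_t(j_t,l_t)$ and $v_t(i)=\operatorname{clip}(\tilde v_t(i),1/\eta)$.
7. For each $i$, set $w_{t+1}(i)=w_t(i)\,\big(1-\eta v_t(i)+\eta^2v_t(i)^2\big)$.
8. Return $\bar X=\frac1T\sum_tX_t$.

---

When $X_t=0$, line 5 is skipped and $\tilde v_t=0$. The parameters satisfy
$$\eta^2T=\log m,\qquad \gamma^2T=\tfrac12,\qquad \gamma\le\eta\le\epsilon/60<1 .$$

The next two lemmas concern only the running time. They play no part in the proof of the main theorem and are proved in Section 5.

**Lemma 3.1.** *For $0<\delta\le1$ and $0<\beta\le1/2$, $\operatorname{ApproxProject}(Y,\delta)$ can be implemented in time $\tilde O\big(n^2(\delta^{-3/2}+\|Y\|^2)\big)$ so that its output always lies in $\mathcal K$ and satisfies (2) with probability at least $1-\beta$.*

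**Lemma 3.2.** *With this implementation and $\beta=1/(4T)$, Algorithm 1 runs in time $\tilde O(m/\epsilon^2+n^2/\epsilon^5)$.*

## 4 Analysis

We first give a name to the factor by which a weight is multiplied.

**Definition 4.1.** For $z\in\mathbb R$ let $\psi(z)=1-c+c^2$, where $c=\operatorname{clip}(z,1)$.

Lines 6 and 7 say that $w_{t+1}(i)=w_t(i)\,\psi(\eta\tilde v_t(i))$. For every real $z$,
$$0<\psi(z)\le1-z+z^2\qquad\text{and}\qquad 1/\psi(z)\le\psi(-z). \tag{3}$$
The first statement holds because $\psi(z)=\frac34+(c-\frac12)^2$ and clipping does not increase the distance to $\frac12$. The second holds because $\psi(z)\psi(-z)=1+c^2+c^4$.

Let $\mathbb E_t$ denote expectation given everything up to and including the computation of $X_t$. Summing over the nonzero entries of $X_t$ gives $\mathbb E_t\tilde v_t(i)=A_i\circ X_t$ and $\mathbb E_t[\tilde v_t(i)^2]\le\|A_i\|^2\|X_t\|^2\le1$. Hence, by (3),
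$$\mathbb E_t\,\psi(\pm\eta\tilde v_t(i))\le1\mp\eta\,A_i\circ X_t+\eta^2. \tag{4}$$

Our first lemma bounds the dual player's regret in terms of the true constraint values.

**Lemma 4.2.** *With probability at least $1-m^{-10}$, every $i\in[m]$ satisfies*
$$A_i\circ\bar X\ \ge\ \frac1T\sum_{t=1}^TA_{i_t}\circ X_t-28\eta .$$

*Proof.* Fix $i$, and put
$$r_t=\frac\eta2(A_{i_t}-A_i)\circ X_t,\qquad \mu_t=\mathbb E_tr_t=\frac\eta2\Big(\sum_kp_t(k)A_k-A_i\Big)\circ X_t .$$
Since $|r_t|\le\eta$, and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\,e^{r_t}\le1+\mu_t+\eta^2 .$$
By the update rule, the inequality $\sqrt{ab}\le(a+b)/2$, and (3),
$$\sqrt{\frac{p_t(i)}{p_{t+1}(i)}}=\sqrt{\frac{\sum_kp_t(k)\psi(\eta\tilde v_t(k))}{\psi(\eta\tilde v_t(i))}}\le\frac12\sum_kp_t(k)\psi(\eta\tilde v_t(k))+\frac12\psi(-\eta\tilde v_t(i)).$$
By (4), the conditional expectation of the right side is at most $1-\mu_t+\eta^2$.

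Given the past, $r_t$ depends only on $i_t$, and $p_{t+1}$ depends only on $(j_t,l_t)$. These draws are independent, so
$$\mathbb E_t\left[e^{r_t}\sqrt{\frac{p_t(i)}{p_{t+1}(i)}}\,\right]\le(1+\mu_t+\eta^2)(1-\mu_t+\eta^2)\le e^{2\eta^2}.$$
By successive conditioning, the product of the bracketed quantities over all $t$ has expectation at most $e^{2\eta^2T}=m^2$. In this product the square roots telescope to $\sqrt{p_1(i)/p_{T+1}(i)}\ge m^{-1/2}$. Therefore
$$\mathbb E\exp\Big(\sum_tr_t\Big)\le m^{5/2}.$$
The claimed inequality fails for $i$ exactly when $\sum_tr_t>14\eta^2T=14\log m$. By Markov's inequality this has probability at most $m^{5/2-14}\le m^{-11}$. A union bound over $i$ completes the proof. $\square$

The second lemma, which is deterministic, shows that the primal player earns almost $\sigma$ per round.

**Lemma 4.3.** *For every sequence $i_1,\dots,i_T$,*
$$\frac1T\sum_{t=1}^TA_{i_t}\circ X_t\ \ge\ \sigma-\frac\epsilon2-2\eta .$$

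*Proof.* Let $P_t$ be the point of $\mathcal K$ nearest to $Y_t$. As $\mathcal K$ is convex, every $X\in\mathcal K$ satisfies $(Y_t-P_t)\circ(X-P_t)\le0$, that is,
$$\|Y_t-X\|^2\ge\|Y_t-P_t\|^2+\|X-P_t\|^2. \tag{5}$$
Taking $X=X_t$ and using (2) gives $\|X_t-P_t\|\le\epsilon/2$.

Let $X^*$ attain the maximum in (1), and let $D_t=\|Y_t-X^*\|^2-\|Y_t-P_t\|^2$. Then $D_t\ge0$ and $D_1\le1$. With $G=\gamma A_{i_t}$,
$$\begin{aligned}
D_{t+1}&=\|Y_t-X^*\|^2-\|Y_t-P_{t+1}\|^2+2G\circ(P_{t+1}-X^*)\\
&\le D_t-\|P_{t+1}-P_t\|^2+2G\circ(P_{t+1}-X^*)\\
&\le D_t+\|G\|^2+2G\circ(P_t-X^*)\\
&\le D_t+\gamma^2+2\gamma\,(A_{i_t}\circ X_t+\epsilon/2-\sigma).
\end{aligned}$$
The second line is (5) with $X=P_{t+1}$. The third is $2G\circ H-\|H\|^2\le\|G\|^2$ with $H=P_{t+1}-P_t$. The fourth uses $\|X_t-P_t\|\le\epsilon/2$ and $A_{i_t}\circ X^*\ge\sigma$.

Sum over $t$ and divide by $2\gamma T$. The lemma follows because $(1+\gamma^2T)/(2\gamma T)=3\gamma/2\le2\eta$. $\square$

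The main theorem is the sum of these two bounds.

**Theorem 4.4** (Main Theorem). *SublinearSDP returns an $\epsilon$-additive approximation to (1) with probability at least $1-m^{-10}>1/2$.*

*Proof.* By convexity $\bar X\in\mathcal K$. By Lemmas 4.2 and 4.3, with probability at least $1-m^{-10}$ every $i$ satisfies
$$A_i\circ\bar X\ge\sigma-\epsilon/2-30\eta\ge\sigma-\epsilon.\qquad\square$$

**Remark.** Lemma 4.2 uses only that $X_t\in\mathcal K$, and not (2). So if the projections are randomized and may violate (2), their failure probabilities are simply added. For the implementation of Lemma 3.2, the success probability is at least $3/4-m^{-10}>1/2$.

## 5 Running Time

As in [1], the projection is computed by Hazan's version of the Frank–Wolfe method [13]. The eigenvectors it needs come from the following result.

**Theorem 5.1** (Kuczyński and Woźniakowski [14]). *Let $M\in\mathbb R^{n\times n}$ be symmetric and let $0<\rho,\beta\le1/2$. The Lanczos method with a uniformly random start, using $O(\rho^{-1/2}\log(n/\beta))$ products of $M$ with a vector, returns a unit vector $u$ such that $u^\top Mu\ge\lambda_{\max}(M)-\rho\|M\|_2$ with probability at least $1-\beta$.*

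This is their relative error bound applied to $M+2\|M\|_2I$, which has the same Krylov spaces as $M$.

The error scales with the norm of the matrix, and our bound on $\|Y_t\|$ is only $\sqrt{T/2}$. The projection cost quoted in [1] does not show this dependence, and a direct use of Theorem 5.1 would lose a factor $\tilde O(\epsilon^{-1/2})$. We avoid the loss with two classical devices, deflation and shift-and-invert (see, for example, [15] for the latter).

*Proof of Lemma 3.1.* We may replace $Y$ by its symmetric part. This changes $f(X)=\|Y-X\|^2$ by a constant on $\mathcal K$ and does not increase $\|Y\|$. We divide the failure probability $\beta$ equally among the Lanczos calls below and assume that they all succeed.

*Frank–Wolfe steps.* Let $Z_0=0$. In step $k\ge1$, take $V\in\mathcal K$ that maximizes $(Y-Z_{k-1})\circ V$ to within $\delta/4$, and put $Z_k=Z_{k-1}+s(V-Z_{k-1})$ with $s=2/(k+1)$.

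Let $h_k=f(Z_k)-\min_{\mathcal K}f-\delta/2$. Convexity of $f$ gives $2(Y-Z_{k-1})\circ(V-Z_{k-1})\ge h_{k-1}$. Since $\|V-Z_{k-1}\|^2\le2$, expanding $f(Z_k)$ gives $h_k\le(1-s)h_{k-1}+2s^2$. Hence
$$k(k+1)h_k\le(k-1)k\,h_{k-1}+8 .$$
So $h_k\le8/(k+1)$, and $\lceil16/\delta\rceil$ steps yield (2).

For $M=Y-Z_{k-1}$ we have $\max_{X\in\mathcal K}M\circ X=\max\{0,\lambda_{\max}(M)\}$. It therefore suffices to find a unit vector $z$ with $z^\top Mz\ge\lambda_{\max}(M)-\delta/4$, and to let $V$ be the better of $zz^\top$ and $0$. With this choice the iterates stay in $\mathcal K$ even if a Lanczos call fails.

*Deflation, performed once.* Start with $E=Y$. Theorem 5.1, applied to $\pm E$ with $\rho=1/2$, gives a unit vector $u$ for which $\alpha=u^\top Eu$ has $|\alpha|\ge\|E\|_2/2$. If $|\alpha|>1/2$, subtract $\alpha uu^\top$ from $E$ and repeat.

Each subtraction lowers $\|E\|^2$ by $\alpha^2>1/4$. We thus end with $Y=L+E$, where $\|E\|_2\le1$ and $L$ is a sum of at most $4\|Y\|^2$ known rank-one matrices. Diagonalize $L$ on the span of their vectors, and form
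$$\theta=\lambda_{\max}(L)+4,\qquad R=(\theta I-L)^{-1}.$$
Then $\|R\|_2=1/4$. This stage takes time $\tilde O(n^2(1+\|Y\|^2))$.

*Finding $z$.* Write $M=L+F$, where $F=E-Z_{k-1}$ has $\|F\|_2\le2$. Then $g=\theta-\lambda_{\max}(M)$ lies in $[2,6]$, and
$$N=(\theta I-M)^{-1}=\sum_{j\ge0}(RF)^jR$$
is positive definite with largest eigenvalue $1/g$. The $j$th term is symmetric and has spectral norm at most $2^{-j-2}$.

Let $\rho\le1/36$. A partial sum $\tilde N$ with logarithmically many terms satisfies $\|\tilde N-N\|_2\le\rho/(1+\|Y\|)$ and can be applied to a vector in time $\tilde O(n^2)$. Theorem 5.1, applied to $\tilde N$, gives a unit vector $u$ with $u^\top Nu\ge1/g-3\rho$ in time $\tilde O(n^2\rho^{-1/2})$. In particular $\|Nu\|\ge u^\top Nu\ge1/12$. For $y=Nu/\|Nu\|$ we get
$$\theta-y^\top My=\frac{u^\top Nu}{\|Nu\|^2}\le\frac1{u^\top Nu}\le g+O(\rho).$$
We output $z=\tilde Nu/\|\tilde Nu\|$. It lies within $O(\rho/(1+\|Y\|))$ of $y$, and $\|M\|_2\le1+\|Y\|$. Hence $z^\top Mz\ge\lambda_{\max}(M)-O(\rho)$, with an absolute implied constant.

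Take $\rho$ to be a small constant multiple of $\delta$. Each of the $O(1/\delta)$ Frank–Wolfe steps then costs $\tilde O(n^2\delta^{-1/2})$, which proves the lemma. $\square$

*Proof of Lemma 3.2.* Here $\delta=\epsilon^2/4$ and $\|Y_t\|^2\le(\gamma T)^2=T/2$, so each projection costs $\tilde O(n^2/\epsilon^3)$. The rest of a round costs $O(m+n^2)$, and there are $T=\tilde O(\epsilon^{-2})$ rounds. $\square$

## 6 Conclusions

The main theorem of [1] follows from two telescoping arguments: a product for the dual player and a sum for the primal player. Clipping enters only through the pointwise inequalities (3), so its bias never has to be estimated. Section 4 uses nothing about $\mathcal K$ except that it is a closed convex subset of the Euclidean unit ball. The same proof therefore applies to any such domain, including the ball itself, which is the linear classification setting of [2].
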